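# A SHARP INFERENCE THRESHOLD FOR OPTIMAL-RATE LEARNING OVER COMPETING NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study two teams of networked agents that play a stochastic zero-sum game by diffusion learning, with an inference step scaled by a factor $\kappa$. The existing bound for this algorithm is fastest at $\kappa=1$, requires a number of iterations quadratic in the condition number $\chi$, and has a first-order steady-state error that grows with $\kappa$. We improve this bound under weaker assumptions and identify a threshold $\kappa^\star=1+1/\tau$, where $\tau$ is the mean round-trip delay between the teams. Below the threshold, order $\chi^2$ iterations are necessary on every network. Above it, the same algorithm attains the optimal order $\chi$ when the local curvatures are similar. For arbitrarily dissimilar convex–concave local risks and suitable weights, a larger $\kappa$ gives order $\chi^{3/2}$. The leading steady-state term of our bound is sharp and does not depend on $\kappa$.

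**Index Terms**— Competing networks, diffusion learning, Nash equilibrium, iteration complexity

## 1. INTRODUCTION

In a competing networks problem, the members of each team must agree on a strategy while responding to an opposing team. Usually only a few agents observe the opponent. The others hear about it through their teammates and therefore act on outdated information. This delay is most harmful when the coupling between the teams is strong relative to the curvature of their objectives.

For *deterministic* problems, the work [1] treated two-network zero-sum games over switching graphs, and the work [2] proved linear convergence for multicluster games. For two players without a network, the dependence on the condition number $\chi$ is well studied. First-order methods need order $\chi$ iterations [3]. The work [4] showed that simultaneous gradient descent–ascent needs order $\chi^2$, while alternating updates with extrapolation attain order $\chi$. It also found an exact extrapolation threshold for bilinear games. Predicting the opponent's move is an older idea [5], and the works [6, 7] used enlarged prediction steps to counter feedback delays.

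For *stochastic* competing networks, the works [8, 9] introduced and analyzed competing diffusion (CD), and the work [10] added an inference step to obtain ATC-ITC. The work [11], which is our starting point, joined the two in the ATC-CITC algorithm through an inference factor $\kappa\ge0$. Its Theorem 1 gives, for step size $\mu$, a contraction factor and a steady-state error of the form

$$
(1+\nu\mu)(1-2\mu\nu+4L_f^2\mu^2)+\mathcal O\big((1-\kappa)^2\mu^2\big),\qquad \mathcal O\big((1+\kappa^2)\mu K(\sigma_0^2+G_0^2)\big).\tag{1}
$$

Here $K$ is the number of agents, $\nu$ and $L_f$ are the monotonicity and smoothness constants, $\sigma_0^2$ bounds the noise variance, and $G_0$ bounds the gradient disagreement everywhere. Both expressions worsen for $\kappa>1$, and [11] regards that range as detrimental. The work [12] computed the steady-state bias for the quadratic benchmark of [11], traced it to heterogeneity, and observed that $\kappa>1$ can reduce it. It does not treat the dependence of the rate on $\chi$.

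This paper makes three contributions. 1) We strengthen Theorem 1 of [11] for every admissible network, without assuming bounded disagreement. For $\kappa>\kappa^\star$ and similar local curvatures, the iteration count drops from order $\chi^2$ to order $\chi$, with no additional gradients or messages. 2) For convex–concave local risks and suitable weights, we obtain order $\chi^{3/2}$ with no similarity condition. 3) We prove lower bounds showing that the threshold and the leading constants are exact. They cover CD, ATC-ITC, and the time-varying schedules proposed in [11].

## 2. PROBLEM FORMULATION

### 2.1. Network Formulation

We use the model of [11]. The $K$ agents form two teams $\mathcal N^{(1)}$ and $\mathcal N^{(2)}$. Team $t$ averages its own strategy with a matrix $A^{(t)}=[a^{(t)}_{\ell k}]$. Estimates of the opponent are averaged with

$$
C=[c_{\ell k}]=\begin{bmatrix}C^{(1)}&C^{(12)}\\ C^{(21)}&C^{(2)}\end{bmatrix}.
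$$

**Assumption 1 (Connectivity).** *The matrices $A^{(1)},A^{(2)},C$ are nonnegative with unit column sums. Each $A^{(t)}$ is primitive and $C$ is irreducible.* □

Let $p^{(t)}=\mathrm{col}\{p_k\}_{k\in\mathcal N^{(t)}}$ be the Perron vector of $A^{(t)}$, with entries summing to one. Each $C^{(t)}$ is a proper principal submatrix of an irreducible stochastic matrix, so its spectral radius is below one. We can thus define

$$
\tau_t\triangleq\sum_{j\ge1}\mathbb 1^\top (C^{(t)})^jp^{(t)},\qquad \tau\triangleq\tau_1+\tau_2 .
$$

If information is traced backward from an agent drawn according to $p^{(t)}$, then $\tau_t$ is the mean number of hops inside Team $t$ before the opponent is reached.

### 2.2. Two-Network Game Setting

Agent $k$ has a differentiable risk $J_k(x,y)=\mathbb E\,Q_k(x,y;\xi_k)$. Team 1 minimizes $J^{(1)}$ over $x$ and Team 2 minimizes $J^{(2)}$ over $y$, where $J^{(t)}=\sum_{k\in\mathcal N^{(t)}}p_kJ_k$. As in Theorem 1 of [11], the game is zero-sum: $J\triangleq J^{(1)}=-J^{(2)}$. Put $s_k=1$ on Team 1 and $s_k=-1$ on Team 2. For $z=(x,y)$, define

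$$
F(z)\triangleq(\nabla_xJ,-\nabla_yJ),\qquad F_k(z)\triangleq s_k(\nabla_xJ_k,-\nabla_yJ_k).
$$

Then $\sum_{k\in\mathcal N^{(t)}}p_kF_k=F$ for each team. Superscripts $x$ and $y$ denote the two blocks of a vector.

**Assumption 2 (Strong monotonicity).** *There is $\nu>0$ such that $(F(z)-F(z'))^\top(z-z')\ge\nu\|z-z'\|^2$ for all $z,z'$.* □

Hence $J$ is $\nu$-strongly convex in $x$ and $\nu$-strongly concave in $y$, and it has a unique Nash equilibrium $z^\star$. We normalize $z^\star=0$ and $J(0)=0$.

## 3. AN ANALYTICAL FRAMEWORK FOR INFERENCE AND DELAY

In ATC-CITC [11], agent $k\in\mathcal N^{(1)}$ performs, for $i\ge1$,

$$
\begin{aligned}
x_{k,i}&=\sum_{\ell\in\mathcal N^{(1)}}a^{(1)}_{\ell k}\big(x_{\ell,i-1}-\mu\widehat{\nabla_xJ_\ell}\big),\\
y_{k,i}&=\sum_{\ell\in\mathcal N^{(2)}}c_{\ell k}\,y_{\ell,i}+\sum_{\ell\in\mathcal N^{(1)}}c_{\ell k}\big(y_{\ell,i-1}+\kappa\mu\widehat{\nabla_yJ_\ell}\big).
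\end{aligned}
$$

The stochastic gradients are evaluated at $z_{\ell,i-1}=(x_{\ell,i-1},y_{\ell,i-1})$. Team 2 acts symmetrically. CD is the case $\kappa=0$ and ATC-ITC is the case $\kappa=1$.

**Network notation:** For network vectors $v=\mathrm{col}\{v_k\}$ we use the inner product $\langle v,w\rangle=\sum_kp_kv_k^\top w_k$ and its norm. The vector $\mathbf 1z$ places $z$ at every agent. The orthogonal projector $P$ keeps each agent's opponent block and sets its own block to zero. Put $D=I+(\kappa-1)P$. The averages of the own and opponent blocks are

$$
\Pi v=\Big(\sum_{\mathcal N^{(1)}}p_kv_k^x,\ \sum_{\mathcal N^{(2)}}p_kv_k^y\Big),\qquad
\Pi' v=\Big(\sum_{\mathcal N^{(2)}}p_kv_k^x,\ \sum_{\mathcal N^{(1)}}p_kv_k^y\Big).
$$

Both maps have norm at most one, and $\langle\mathbf 1z,Pv\rangle=z^\top\Pi'v$. Let $B$ act on the $x$-blocks by

$$
\begin{bmatrix}A^{(1)\top}&0\\ C^{(12)\top}A^{(1)\top}&C^{(2)\top}\end{bmatrix}
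$$

and symmetrically on the $y$-blocks. With $Z=\mathrm{col}\{z_k\}$, $g=\mathrm{col}\{F_k(z_k)\}$ and gradient noise $n$, one iteration is $Z^+=B(Z-\mu D(g+n))$.

From now on, $z=\Pi Z$ denotes the centroid and $e=Z-\mathbf 1z$ the consensus error. Since $\Pi B=\Pi D=\Pi$ and $B\mathbf 1=\mathbf 1$,

$$
z^+=z-\mu\Pi(g+n),\qquad e^+=R\big(e-\mu D(g+n)\big),\qquad R\triangleq B-\mathbf 1\Pi.\tag{2}
$$

The operator $R$ is block triangular with diagonal blocks $A^{(t)\top}-\mathbb 1p^{(t)\top}$ and $C^{(t)\top}$, so its spectral radius is below one. Define

$$
U\triangleq(I-R)^{-1},\qquad T\triangleq PURD,\qquad \|e\|_R^2\triangleq\sum_{j\ge0}\|R^je\|^2 .
$$

**Inference as look-ahead:** We have $R\mathbf 1=0$. The range of $P$ is invariant under $R$, which acts there as $C^{(t)\top}$ within Team $t$. Therefore

$$
\Pi'T\mathbf 1=(\kappa-1)\,\Pi'\sum_{j\ge1}R^jP\mathbf 1=(\kappa-1)\,\mathrm{diag}(\tau_2I,\tau_1I).\tag{3}
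$$

To interpret (3), freeze all gradients at a common value. Team $t$ then settles, on average, on the position that its opponent will occupy $(\kappa-1)\tau_t$ iterations later. For $\kappa>1$, the delay therefore becomes a look-ahead. Our results are governed by

$$
\gamma\triangleq1+(1-\kappa)\tau,\qquad \kappa^\star\triangleq1+1/\tau,
$$

with $\kappa^\star=\infty$ if $\tau=0$. Note that $\gamma<0$ exactly when $\kappa>\kappa^\star$.

## 4. CONVERGENCE ANALYSIS

### 4.1. Assumptions

**Assumption 3 (Lipschitz gradients).** *Every $F_k$ is $L$-Lipschitz.* □

**Assumption 4 (Gradient noise process).** *Conditioned on the past, $\mathbb En=0$, $\mathbb E\|n\|^2\le\sigma^2$ and $\mathbb E\|\Pi n\|^2\le\sigma_c^2$.* □

Let $\delta\in[0,2L]$ be a common Lipschitz constant of the differences $F_k-F$. This is not a further assumption, since $\delta=2L$ is always valid. We write

$$
\chi=L/\nu,\qquad \Lambda=L+\delta^2/\nu,\qquad \bar\kappa=1+\kappa,\qquad g^\star=\mathrm{col}\{F_k(0)\},\qquad G=\|g^\star\|.
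$$

Thus $G$ measures disagreement at the equilibrium only. The assumptions of [11] imply ours with $L=2L_f$, $\sigma^2=4\sigma_0^2$, $\sigma_c^2=2\sigma_0^2$ and $G\le2G_0$. If the noise is conditionally uncorrelated across agents, one may take $\sigma_c^2=\sigma_0^2\sum_kp_k^2$.

### 4.2. Main Results

As in [11], we measure the centroid and consensus errors together:

$$
\Delta_i\triangleq\mathbb E\{\|z_i-z^\star\|^2+\|e_i\|^2\},\qquad \Delta_0<\infty .
$$

Fix $\varepsilon\in(0,1/8]$ for the three lemmas below. Unless stated otherwise, $c,c_1,c_2,\dots$ and the constants in $\mathcal O(\cdot)$ and $\lesssim$ depend only on the network and on $\varepsilon$. The small constant $c\le1$ is always chosen last.

We compare the local risks with reference functions $f_k$, chosen in one of two ways.

- **Choice A** is always available: $f_k=J$, $\eta=\delta$, $m=\nu$, $\alpha=(\kappa-1)(\tau_1-\tau_2)$.
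- **Choice B** requires every $s_kJ_k$ to be convex–concave: $f_k$ is $s_kJ_k$ minus its first-order Taylor polynomial at $0$, and $\eta=0$, $m=\nu/2$, $\alpha=0$.

Let $\Phi_k=(\nabla_xf_k,-\nabla_yf_k)$ and $\Phi(z)=\mathrm{col}\{\Phi_k(z)\}$. In both cases $f_k$ and $\Phi_k$ vanish at $0$, and $\sum_{\mathcal N^{(t)}}p_kf_k=J$ for each team. Moreover, $\Phi_k$ is $L$-Lipschitz, $F_k-\Phi_k$ is $\eta$-Lipschitz, and $f_k$ is convex–concave with modulus $\nu_0=2m-\nu\ge0$. Set

$$
\theta\triangleq\mu(L+\eta^2/\nu),\qquad S\triangleq\mu^2\bar\kappa^2(\sigma^2+G^2).
$$

A direct use of monotonicity leaves an error $L\|z\|\|e\|$, which leads to step sizes of order $\nu/L^2$. The first lemma avoids this error by letting the values of $J$ cancel between the teams, a familiar device in primal–dual analysis [13].

**Lemma 1.** *For either choice,*

$$
z^\top\Pi g\ \ge\ (1-2\varepsilon)m\|z\|^2-\langle\Phi(z),Pe\rangle-\frac{\theta}{\varepsilon\mu}\|e\|^2 .
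$$

*Proof.* Let $k\in\mathcal N^{(1)}$ and $z_k=(x_k,y_k)=z+e_k$. Convexity and smoothness give

$$
\begin{aligned}
f_k(0,y_k)&\ge f_k(z_k)-x_k^\top\Phi_k^x(z_k)+\tfrac{\nu_0}2\|x_k\|^2,\\
f_k(x,y_k)&\le f_k(z_k)+(x-x_k)^\top\Phi_k^x(z_k)+\tfrac L2\|e_k^x\|^2,\\
f_k(x,y_k)&\ge f_k(z)-\Phi_k^y(z)^\top e_k^y-\tfrac L2\|e_k^y\|^2 .
\end{aligned}
$$

With $\psi_k(x,y)=\frac{\nu_0}2\|x\|^2-f_k(0,y)$, these combine into

$$
x^\top\Phi_k^x(z_k)\ge f_k(z)-\Phi_k^y(z)^\top e_k^y+\psi_k(z_k)-\tfrac L2\|e_k\|^2 .
$$

For $k\in\mathcal N^{(2)}$, put $\psi_k(x,y)=\frac{\nu_0}2\|y\|^2+f_k(x,0)$. The same argument applied to $-f_k$ gives

$$
y^\top\Phi_k^y(z_k)\ge -f_k(z)-\Phi_k^x(z)^\top e_k^x+\psi_k(z_k)-\tfrac L2\|e_k\|^2 .
$$

Each $\psi_k$ is nonnegative, convex and $L$-smooth, so $\|\nabla\psi_k\|^2\le2L\psi_k$. Hence

$$
\psi_k(z_k)\ge\psi_k(z)-\sqrt{2L\psi_k(z)}\,\|e_k\|\ge(1-\varepsilon)\psi_k(z)-\tfrac L{2\varepsilon}\|e_k\|^2 .
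$$

Also $\sum_kp_k\psi_k(z)=\frac{\nu_0}2\|z\|^2+J(x,0)-J(0,y)\ge m\|z\|^2$. Sum over all agents with weights $p_k$. The terms $\pm f_k(z)$ cancel, leaving

$$
z^\top\Pi\,\mathrm{col}\{\Phi_k(z_k)\}\ge(1-\varepsilon)m\|z\|^2-\langle\Phi(z),Pe\rangle-\tfrac L\varepsilon\|e\|^2 .
$$

Finally, $\Pi\,\mathrm{col}\{(F_k-\Phi_k)(z)\}=0$. Replacing $\Phi_k(z_k)$ by $F_k(z_k)$ therefore costs at most $\eta\|z\|\|e\|\le\varepsilon m\|z\|^2+\eta^2\|e\|^2/(\varepsilon\nu)$. □

We cancel the remaining term $\langle\Phi,Pe\rangle$ with a corrector, in the spirit of the Poisson-equation method of stochastic approximation [14]. Let $h=\Pi'Tg^\star$, so that $\|h\|\lesssim\bar\kappa G$, and define

$$
V\triangleq\|z-\mu h\|^2+\alpha\mu J(z)+2\mu\langle\Phi(z),PUe\rangle+c_1\theta\|e\|_R^2 .
$$

The shift $\mu h$ accounts for the bias caused by heterogeneity. The term $\alpha\mu J$ balances unequal delays.

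**Lemma 2.** *There are $c_1\ge2$, $c_2$ and $c$ such that, if $\bar\kappa\theta\le c$, then*

$$
\big|V-\|z\|^2-c_1\theta\|e\|_R^2\big|\le\varepsilon\|z\|^2+\theta\|e\|^2+\mathcal O(S)\tag{4}
$$

*and, conditioned on the past,*

$$
\mathbb EV^+\le V-(2-6\varepsilon)\mu m\|z\|^2-\theta\|e\|^2+\mu^2q+\mu^2\sigma_c^2+\mathcal O(\theta S).\tag{5}
$$

*Here $F$ and $\Phi$ are evaluated at $z$, $W\triangleq\|\Phi\|^2+\kappa^2\|P\Phi\|^2$, and*

$$
q\triangleq\|F\|^2-\alpha(\|F^x\|^2-\|F^y\|^2)-2\langle\Phi,T\Phi\rangle-2\langle\Phi-\mathbf 1F,Tg^\star\rangle+c_2\theta W.\tag{6}
$$

*Proof.* We have $\mu^2\|h\|^2\lesssim S$, $|\alpha\mu J(z)|\lesssim\bar\kappa\theta\|z\|^2$ and $\mu|\langle\Phi,PUe\rangle|\lesssim\theta\|z\|\|e\|$. Young's inequality gives (4).

Write $g=\Phi+g^\star+r$. The Lipschitz conditions yield

$$
\|r\|\le L\|e\|+\sqrt2\,\eta\|z\|,\qquad \|\Pi g-F\|\le L\|e\|.\tag{7}
$$

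Put $Y=\mu^2W+\mu^2\bar\kappa^2\eta^2\|z\|^2+S$. Since $\|F\|^2\le\|D\Phi\|^2\le W$, relations (2) and (7) give

$$
\mu^2\mathbb E\|D(g+n)\|^2\lesssim Y+\bar\kappa^2\theta^2\|e\|^2,\qquad \mathbb E\|z^+-z\|^2+\mathbb E\|e^+\|^2\lesssim Y+\|e\|^2.\tag{8}
$$

Let $\mathcal E$ denote any term of size $\mathcal O(\theta(Y+\|e\|^2))$. We treat the four parts of $V$ in turn.

*First part.* Expanding the square and using (7) and Lemma 1,

$$
\begin{aligned}
\mathbb E\|z^+-\mu h\|^2-\|z-\mu h\|^2&\le-2\mu(z-\mu h)^\top\Pi g+\mu^2\|\Pi g\|^2+\mu^2\sigma_c^2\\
&\le-(2-4\varepsilon)\mu m\|z\|^2+2\mu\langle\Phi,Pe\rangle+\mu^2\big(2h^\top F+\|F\|^2+\sigma_c^2\big)+\mathcal E .
\end{aligned}
$$

By the definition of $h$, we have $h^\top F=\langle\mathbf 1F,Tg^\star\rangle$.

*Second part.* This part is present only under Choice A, where $W=(2+\kappa^2)\|F\|^2$ and $|\alpha|\lesssim\bar\kappa$. Since $\nabla J=(F^x,-F^y)$ is $L$-Lipschitz,

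$$
\alpha\mu\,\mathbb E\{J(z^+)-J(z)\}=-\alpha\mu^2(\|F^x\|^2-\|F^y\|^2)+\mathcal O\Big(\bar\kappa\mu^2L\|F\|\|e\|+\bar\kappa\mu^3L\big(\|F\|^2+L^2\|e\|^2+\sigma^2\big)\Big).
$$

The remainder is of the form $\mathcal E$.

*Third part.* From $UR=U-I$ we get $PUe^+=PUe-Pe-\mu T(g+n)$. The expected increment of $2\mu\langle\Phi,PUe\rangle$ is therefore

$$
-2\mu\langle\Phi,Pe\rangle-2\mu^2\langle\Phi,T(\Phi+g^\star)\rangle-2\mu^2\langle\Phi,Tr\rangle+2\mu\,\mathbb E\langle\Phi(z^+)-\Phi,PUe^+\rangle .
$$

The first term cancels its counterpart in the first part. The last term is $\mathcal E$ by (8). Since $T=PT$ and $\bar\kappa\|P\Phi\|\lesssim\sqrt W$, the third term is at most

$$
\mathcal O\big(\mu^2\sqrt W(L\|e\|+\eta\|z\|)\big)\le\varepsilon\mu m\|z\|^2+\mathcal E,
$$

where we used Young's inequality and $\mu\eta^2/\nu\le\theta$.

*Fourth part.* We have $\|Re\|_R^2=\|e\|_R^2-\|e\|^2$, and the two norms are equivalent. For small $c$, Young's inequality and (8) give

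$$
\mathbb E\|e^+\|_R^2\le\|e\|_R^2-\tfrac12\|e\|^2+\mathcal O(Y).\tag{9}
$$

Add the four parts. Choose $c_1$ so large that $-\frac12c_1\theta\|e\|^2$ absorbs the $\|e\|^2$ contributions of all terms $\mathcal E$ and leaves $-\theta\|e\|^2$. The remaining error is $\mathcal O(\theta Y)$. Its $W$-term defines $c_2$, and its $S$-term appears in (5). Its $z$-term is $\mathcal O((\bar\kappa\theta)^2\mu\nu\|z\|^2)$, which is at most $\varepsilon\mu m\|z\|^2$ for small $c$. □

**Lemma 3.** *Let $\bar\kappa\theta\le c$. Suppose that $\mathbb EV^+\le V-a\|z\|^2-\theta\|e\|^2+b$ at every iteration, with $0<a\le2\mu\nu$ and $b\ge0$. Then, for $1-a/(1+\varepsilon)\le d<1$,*

$$
\Delta_i\le\mathcal O(d^i\Delta_0)+\frac{(1+3\varepsilon)b+\mathcal O(\theta S)}{1-d}.
$$

*Proof.* Since $1-d\le2\theta\le2c$, relation (4) gives $(1-d)V\le a\|z\|^2+\theta\|e\|^2+\mathcal O(\theta S)$. Hence $\mathbb EV^+\le dV+b+\mathcal O(\theta S)$. By (4) we also have $\mathbb EV_0\lesssim\Delta_0+S$ and $(1-\varepsilon)\|z\|^2\le V+\mathcal O(S)$. Iterating and using $S\le2\theta S/(1-d)$,

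$$
\mathbb E\|z_i\|^2\le\mathcal O(d^i\Delta_0)+b',\qquad b'=\frac{b+\mathcal O(\theta S)}{(1-\varepsilon)(1-d)}.
$$

Next, $Y\lesssim c^2\|z\|^2+S$. By (9), there is a network constant $c'\in(0,1)$ with

$$
\mathbb E\|e_i\|_R^2\le(1-c')\mathbb E\|e_{i-1}\|_R^2+\mathcal O\big(c^2\mathbb E\|z_{i-1}\|^2+S\big).
$$

For small $c$ we have $d\ge1-c'/2$, so $\mathbb E\|e_i\|^2\lesssim d^i\Delta_0+c^2b'+S$. Add the two bounds and decrease $c$ if necessary. □

We can now state the main result. Write $[u]_+=\max\{u,0\}$.

**Theorem 1.** *Let Assumptions 1–4 hold and let $\varepsilon\in(0,1)$. There are $c,c_3>0$, depending only on the network and $\varepsilon$, with the following property. If $\kappa\ge0$, $\bar\kappa\mu\Lambda\le c$, and*

$$
d\triangleq1-(2-\varepsilon)\mu\nu+\mu^2L^2\big[\,1+(1-\kappa)\tau+c_3\bar\kappa^2\mu\Lambda\,\big]_+<1,\tag{10}
$$

*then ATC-CITC satisfies, for all $i\ge0$,*

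$$
\Delta_i\le c_3d^i\Delta_0+\frac{(1+\varepsilon)\mu^2\sigma_c^2+c_3\bar\kappa^2\mu^3\Lambda(\sigma^2+G^2)}{1-d}.\tag{11}
$$

*In particular, if $\kappa>\kappa^\star$, then $d=1-(2-\varepsilon)\mu\nu$ for all*

$$
\mu\le\frac1{L+\delta^2/\nu}\,\min\Big\{\frac c{\bar\kappa},\ \frac{|\gamma|}{c_3\bar\kappa^2}\Big\}.\tag{12}
$$

*Proof.* We use the lemmas with Choice A and parameter $\varepsilon'=\varepsilon/8$. Then $\theta=\mu\Lambda$ and $\Phi=\mathbf 1F$. By (3),

$$
\langle\Phi,T\Phi\rangle=(\kappa-1)\big(\tau_2\|F^x\|^2+\tau_1\|F^y\|^2\big).
$$

Our choice of $\alpha$ makes the two coefficients in (6) equal:

$$
1-\alpha-2(\kappa-1)\tau_2=1+\alpha-2(\kappa-1)\tau_1=\gamma .
$$

Thus, for $c_3\ge2c_2$,

$$
q=\big(\gamma+c_2(2+\kappa^2)\theta\big)\|F\|^2\le L^2[\gamma+c_3\bar\kappa^2\theta]_+\|z\|^2 .
$$

By (5), Lemma 3 applies with $a=(2-6\varepsilon')\mu\nu-\mu^2L^2[\gamma+c_3\bar\kappa^2\theta]_+$ and $b=\mu^2\sigma_c^2+\mathcal O(\theta S)$. Indeed, $d=1-a+2\varepsilon'\mu\nu$, so $d<1$ implies $a>0$ and $d\ge1-a/(1+\varepsilon')$. This proves (11). Under (12), the bracket in (10) vanishes. □

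Theorem 1 improves both parts of (1), at the price of a constant in front of the transient term. The penalty $(1-\kappa)^2$ is replaced by the signed quantity $(1-\kappa)\tau$, which can cancel the term $\mu^2L^2$ altogether. When $\kappa>\kappa^\star$ and $\delta^2\le L\nu$, the step-size range grows from order $\nu/L^2$ to order $1/L$. This condition allows arbitrary linear differences between the local risks, as in the benchmark of [11], where $\delta=0$. Exact knowledge of $\tau$ is not needed. For example, if all $c_{kk}\ge1/2$, then $\tau\ge2$ and $\kappa=2$ is above the threshold.

For any fixed $\kappa$ and $\delta$, letting $\mu\to0$ in (11) gives

$$
\limsup_{i\to\infty}\Delta_i\le(1+o(1))\,\frac{\mu\sigma_c^2}{2\nu}.
$$

This term involves neither $\kappa$ nor $G$. For equal teams with uniform $p^{(t)}$ and uncorrelated noise, it equals $2\mu\sigma_0^2/(K\nu)$, whereas (1) grows with $K$. The analogous effect for a single cooperative network is classical [15].

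The next result removes the similarity condition when the local risks are convex–concave. Its condition on the weights holds, for example, if $p^{(t)}$ is uniform and $C^{(t)}$ is symmetric positive definite.

**Theorem 2.** *Let Assumptions 1–4 hold and let every $s_kJ_k$ be convex in $x$ and concave in $y$. Suppose that $\|2C^{(t)\top}-I\|<1$ in the $p^{(t)}$-weighted Euclidean norm for $t=1,2$. There are network constants $c>0$ and $c_4\ge1$ such that, if*

$$
\kappa\ge c_4\big(1+\delta/\sqrt{L\nu}\big),\qquad \kappa\mu L\le c,
$$

*then*

$$
\Delta_i\lesssim\Big(1-\frac{\mu\nu}2\Big)^i\Delta_0+\frac{\mu\sigma_c^2}\nu+\frac{\kappa\mu}\nu\min\{1,\kappa\mu\Lambda\}(\sigma^2+G^2).
$$

*For the smallest such $\kappa$ and the largest such $\mu$, the time constant $2/(\mu\nu)$ is $\mathcal O(\chi+(\delta/L)\chi^{3/2})$, which is always $\mathcal O(\chi^{3/2})$.*

*Proof.* Use Choice B with $\varepsilon=1/12$, so that $\theta=\mu L\le c/\kappa$. For $v$ in the range of $P$ and $w=Uv$, the condition on the weights gives

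$$
\langle v,URv\rangle=\langle(I-R)w,Rw\rangle=\tfrac14\big(\|w\|^2-\|(2R-I)w\|^2\big)\ge\omega\|v\|^2
$$

for a network constant $\omega>0$.

Put $u=\|P\Phi\|$. Since $F=\Pi'P\Phi$, we have $\|F\|\le u$. Also $\|\Phi-\mathbf 1F\|\le\sqrt2\,\delta\|z\|$. It follows that

$$
\|\Phi\|\lesssim u+\delta\|z\|,\qquad W\lesssim\kappa^2u^2+\delta^2\|z\|^2,\qquad \|P(\Phi-\mathbf 1F)\|\lesssim\min\{u,\delta\|z\|\}.
$$

From $T=\kappa PURP+PUR(I-P)$ we get $\langle\Phi,T\Phi\rangle\ge\omega\kappa u^2-\mathcal O(u^2+u\delta\|z\|)$. For large $c_4$ and small $c$, Young's inequality in (6) now gives

$$
q\le-\omega\kappa u^2+\mathcal O(\delta^2\|z\|^2/\kappa)+\mathcal O\big(\kappa G\min\{u,\delta\|z\|\}\big).
$$

Multiply by $\mu^2$. Since $\mu\delta^2/\kappa\le c\delta^2/(\kappa^2L)\le c\nu$, the second term contributes at most $\varepsilon\mu\nu\|z\|^2$. The contribution of the third term is bounded by each of

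$$
\omega\kappa\mu^2u^2+\mathcal O(\kappa\mu^2G^2)\qquad\text{and}\qquad\varepsilon\mu\nu\|z\|^2+\mathcal O(\kappa^2\mu^3\delta^2G^2/\nu).
$$

Finally, $\theta S\lesssim\kappa\mu^2\min\{1,\kappa\mu\Lambda\}(\sigma^2+G^2)$. The claim follows from (5) and Lemma 3 with $a=(1-5\varepsilon)\mu\nu$ and $d=1-\mu\nu/2$. □

We next show that the coefficient $\gamma$ in (10) cannot be improved on any network, even by a time-varying inference factor.

**Theorem 3.** *Fix a network satisfying Assumption 1 and $\kappa\ge0$. There are $c,c_5>0$, depending only on these, with the following property. Let $0<\nu\le L$, $\mu L\le c$, $\sigma_c\ge0$ and $\Delta_0\ge0$. There is a quadratic game with $\delta=G=0$ and $\sigma^2=2\sigma_c^2$, and an initialization with error $\Delta_0$, such that every deterministic schedule $\kappa_i\in[0,\kappa]$ gives*

$$
\Delta_i\ge(1-c_5\mu L)\Big(d_-^{\,i}\Delta_0+\mu^2\sigma_c^2\sum_{j=0}^{i-1}d_-^{\,j}\Big),
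$$

*where $d_-\triangleq(1-\mu\nu)^2+\mu^2\big[\gamma(L^2-\nu^2)-c_5\mu L^3\big]_+$.*

*Proof.* Constants in this proof may depend on $\kappa$. Take scalar strategies and $J_k=s_kJ$, where

$$
J=\tfrac\nu2(x^2-y^2)+\beta xy .
$$

Let $n_i=\mathbf 1w_i$, with $w_i$ independent, centered, and of covariance $\frac12\sigma_c^2I$. Let $e_0=0$, and let $z_0$ be independent of the noise with $\mathbb Ez_0z_0^\top=\frac12\Delta_0I$.

If the bracket in $d_-$ vanishes, take $\beta=0$. Then $z_i=(1-\mu\nu)z_{i-1}-\mu w_i$ and the claim is immediate.

Otherwise take $\beta^2=L^2-\nu^2$ and set

$$
\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad N=\mu(\nu I+\beta\Omega),\qquad \widetilde N=I_K\otimes N .
$$

Then $\|N\|=\mu L$. With $D_i=I+(\kappa_i-1)P$, and since $\Pi e=0$, recursion (2) becomes

$$
\begin{aligned}
z_i&=(I-N)z_{i-1}-\mu\beta\Omega\Pi'e_{i-1}-\mu w_i,\\
e_i&=Re_{i-1}-RD_i\big(\mathbf 1Nz_{i-1}+\widetilde Ne_{i-1}+\mu\mathbf 1w_i\big).
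\end{aligned}
$$

For matrices $X_i$ to be chosen, put $\zeta_i=z_i+X_ie_i$ and $H_i=I+X_iRD_i\mathbf 1$. Substitution shows that

$$
\zeta_i=(I-H_iN)\zeta_{i-1}-\mu H_iw_i\tag{13}
$$

provided that, for all $i\ge1$,

$$
X_{i-1}-X_iR=-\mu\beta\Omega\Pi'-X_iRD_i\widetilde N+H_iNX_{i-1}.\tag{14}
$$

On bounded sequences, the left side of (14) is a linear operator with bounded inverse. The inverse sends $(E_i)$ to the sequence $X_{i-1}=\sum_{j\ge0}E_{i+j}R^j$. On the unit ball, the right side has norm and Lipschitz constant $\mathcal O(\mu L)$. For small $c$, the contraction principle gives a deterministic solution with $X_i=\mathcal O(\mu L)$. Inserting this bound into (14) yields $X_i=-\mu\beta\Omega\Pi'U+\mathcal O(\mu^2L^2)$. By (3),

$$
H_i=I-\mu\beta(\kappa_i-1)\,\Omega\,\mathrm{diag}(\tau_2,\tau_1)+\mathcal O(\mu^2L^2).
$$

Consequently, for large enough $c_5$,

$$
\begin{aligned}
\det(I-H_iN)&=1-\mathrm{tr}(H_iN)+\det H_i\det N\\
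&=(1-\mu\nu)^2+\mu^2\beta^2\big(1+(1-\kappa_i)\tau\big)+\mathcal O(\mu^3L^3)\ \ge\ d_- .
\end{aligned}
$$

Let $v_i=2(\det\mathbb E\zeta_i\zeta_i^\top)^{1/2}$, so that $v_0=\Delta_0$. By Minkowski's determinant inequality, $\det^{1/2}$ is superadditive on positive semidefinite $2\times2$ matrices. Hence (13) gives

$$
v_i\ge d_-v_{i-1}+(1-\mathcal O(\mu L))\mu^2\sigma_c^2 .
$$

The claim follows from $v_i\le\mathbb E\|\zeta_i\|^2\le(1+\mathcal O(\mu^2L^2))\Delta_i$. □

To compare convergence speeds, consider games with $\sigma=G=0$. Let $\rho$ be the supremum of $\limsup_i\Delta_i^{1/i}$ over initializations. The best worst-case time constant is

$$
\mathcal T\triangleq\inf_{\mu>0}\ \sup\ \frac1{[1-\rho]_+},
$$

where the supremum runs over all such games with parameters $\nu,L,\delta$.

**Corollary 1.** *Fix the network and $\kappa$, and let $\chi\to\infty$. Constants may depend on $\kappa$.*

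*(a) If $\kappa<\kappa^\star$, then $\mathcal T\ge(\gamma-o(1))\chi^2$ for every $\delta$. If also $\delta=o(L)$, then $\mathcal T=(\gamma+o(1))\chi^2$.*

*(b) If $\kappa>\kappa^\star$, then $\chi/4\le\mathcal T\lesssim\chi+\delta^2/\nu^2$. In particular, $\mathcal T=\Theta(\chi)$ when $\delta^2\le L\nu$.*

*(c) Fix $a>0$, $G$ and $\sigma^2=2\sigma_c^2>0$. Let $\mu=a\nu/L^2$ and $\delta=o(L)$. If $a[\gamma]_+<2$, the worst-case value of $\limsup_i\Delta_i$ is*

$$
(1+o(1))\,\frac{\mu\sigma_c^2}{\nu\,(2-a[\gamma]_+)}.
$$

*If $a[\gamma]_+>2$, it is infinite for large $\chi$.*

*Proof.* For $\mu>2/L$, the centroid diverges on the game $J_k=s_kL(x^2-y^2)/2$. For $\mu\le2/L$, the game $J_k=s_k\nu(x^2-y^2)/2$ has $1-\rho\le2\mu\nu\le4/\chi$. Together with (12), this proves (b).

For (a), fix $0<b\le c$ with $c_5b<\gamma$. If $b/L<\mu\le2/L$, apply Theorem 3 with $b/\mu$ in place of $L$; this value lies in $[\nu,L]$ for large $\chi$. It gives

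$$
d_-\ge1+b^2(\gamma-c_5b)-\mathcal O(1/\chi)>1 .
$$

If $\mu\le b/L$, Theorem 3 gives

$$
1-d_-\le2\mu\nu-\mu^2L^2(\gamma-\gamma\chi^{-2}-c_5b)\le\frac1{\chi^2(\gamma-\gamma\chi^{-2}-c_5b)}.
$$

Letting $\chi\to\infty$ and then $b\to0$ proves the lower bound. For the upper bound, take $\mu=\nu/(\gamma L^2)$ in Theorem 1. Then $\mu\Lambda\to0$ and $1-d=(1-\varepsilon-o(1))/(\gamma\chi^2)$, with $\varepsilon$ arbitrary.

In (c), again $\mu\Lambda\to0$. Thus $1-d=\mu\nu(2-\varepsilon-a[\gamma]_++o(1))$ and $1-d_-=\mu\nu(2-a[\gamma]_++o(1))$. Theorems 1 and 3 give the claim. □

For $\delta=o(L)$, CD therefore has time constant asymptotic to $(1+\tau)\chi^2$, and ATC-ITC to $\chi^2$. The lower-bound argument applies unchanged to deterministic schedules in $[0,1]$, including those of [11, Theorem 2], so none of them improves on $\chi^2$. The order $\chi$ in part (b) matches the lower bound for centralized first-order methods [3].

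In the regime of part (c), raising $\kappa$ toward $\kappa^\star$ improves worst-case speed and accuracy together. On a particular game, inference can still increase the higher-order term in (11). This is consistent with the bias reported in [11, 12].

## 5. ANALYTICAL EXAMPLES

**A direct check of the threshold.** Take one agent per team and let all entries of $C$ equal $1/2$. Then $\tau=2$ and $\kappa^\star=3/2$. Consider the limiting bilinear game $J=xy$ without noise. Encode the own strategies as $w=x+\mathrm jy$, with $\mathrm j^2=-1$, and the two estimates as $\hat w$ in the same way. The algorithm reads

$$
w^+=w+\mathrm j\mu\hat w,\qquad \hat w^+=\tfrac12w^++\tfrac12(\hat w+\mathrm j\kappa\mu w).
$$

Its characteristic equation is $2\lambda^2-(3+\mathrm j\mu)\lambda+1+\kappa\mu^2=0$. The dominant root is $\lambda=1+\mathrm j\mu+(1-\kappa)\mu^2+\mathcal O(\mu^3)$, so

$$
|\lambda|^2=1+(3-2\kappa)\mu^2+\mathcal O(\mu^3).
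$$

The coefficient $3-2\kappa$ equals $\gamma$, as predicted.

**The term $\delta^2/\nu^2$ is necessary.** Let $2\nu\le\delta\le L/2$. Give Team 1 two agents with

$$
A^{(1)}=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix},\qquad J_{1,2}=\tfrac12(\nu\pm\delta)x^2-\tfrac12\nu y^2 .
$$

Let $J_k=-\nu(x^2-y^2)/2$ on Team 2. For any $C$ and $\kappa$, the sum and difference of Team 1's strategies evolve according to the matrix

$$
\begin{bmatrix}1-\mu\nu&-\mu\delta\\-\mu\delta/2&(1-\mu\nu)/2\end{bmatrix}.
$$

Its characteristic polynomial takes the value $\frac\mu2(\nu-\mu(\delta^2-\nu^2))$ at $1$. Stability therefore requires $\mu\le\nu/(\delta^2-\nu^2)$. At such step sizes, the game $J_k=s_k\nu(x^2-y^2)/2$ has $1-\rho\le8\nu^2/(3\delta^2)$. On these networks, $\mathcal T=\Theta(\chi+\delta^2/\nu^2)$ for $\kappa>\kappa^\star$, so Corollary 1(b) is tight. The example also shows that Theorem 2 fails without local convexity.

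## 6. CONCLUSION

We proved a sharper performance bound for ATC-CITC and showed that its behavior changes at $\kappa^\star=1+1/\tau$. Below this value, the worst-case time constant is at least quadratic in the condition number. Above it, inference turns the cross-team delay into a look-ahead, and the dependence becomes linear when local curvatures are similar. We have not optimized the dependence of the constants on the network. The exact order at $\kappa=\kappa^\star$ and the tightness of the exponent $3/2$ in Theorem 2 remain open.
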